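\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\dd}{{\rm d}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\fa}{\mathfrak a}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{{\bf 1}}

\begin{document}
\title{An integral criterion for null controllability of the singular stochastic Grushin equation from measurable cylindrical sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stochastic Grushin equation on the unit square, with degeneracy $x^{2\gamma}$, singular potential $\sigma/x^2$ and bounded random coefficients. One control acts in the drift on $E\times(0,1)$, where $E$ is measurable, and a second one acts in the diffusion on the whole square. Let $h(r)=-\log|E\cap(0,r)|$. For all $\sigma\le\frac14$, we prove null controllability in every time if $|E|>0$ when $\gamma<1$, if $\int_0^1r\log(1+h(r))\dd r<\infty$ when $\gamma=1$, and if $\int_0^1r\,h(r)^{(\gamma-1)/(\gamma+1)}\dd r<\infty$ when $\gamma>1$. For $-\frac34<\sigma\le\frac14$ this criterion is exact: if it is violated, there is an arbitrarily small deterministic bounded potential for which null controllability fails in every time. The positive result was previously known for $E=(0,a)$ and $0\le\sigma<\frac14$.
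\end{abstract}

\section{Introduction}

Fix a complete probability space $(\Omega,\mathcal F,\mathbb P)$ carrying a real Brownian motion $B$ and a $\sigma$-field $\mathcal F_0$ independent of $B$. We work with the augmented filtration $\{\mathcal F_t\}$ generated by $\mathcal F_0$ and $B$, the usual setting in which the adjoint backward equation is solvable. Write $I=(0,1)^2$ and $Q_T=I\times(0,T)$. Given $\gamma>0$, $\sigma\le\frac14$ and a measurable set $\omega\subset I$, we study
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\dd u-\big(u_{xx}+x^{2\gamma}u_{yy}+\frac{\sigma}{x^2}u\big)\dd t=(\alpha u+\one_\omega g)\dd t+(\beta u+G)\dd B(t)&\text{in }Q_T,\\
u=0&\text{on }\partial I\times(0,T),\\
u(0)=u_0&\text{in }I.
\end{array}\right.
\end{equation}
The coefficients $\alpha,\beta$ are bounded adapted functions of $(x,y,t)$.

\vspace{2mm}
{\noindent\bf Null controllability.} System \eqref{sys} is null controllable in time $T$ if every $u_0\in L^2(\Omega,\mathcal F_0;L^2(I))$ is steered to $u(T)=0$, $\mathbb P$-a.s., by some pair $(g,G)\in L^2_{\mathcal F}(0,T;L^2(\omega))\times L^2_{\mathcal F}(0,T;L^2(I))$.
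\vspace{2mm}

Yan, Wu, Lu and Wang \cite{YWLW} proved this property for all $T$, $\gamma$, $\alpha$ and $\beta$ when $0\le\sigma<\frac14$ and $\omega=(0,a)\times(0,1)$. Their control region is a full neighbourhood of the degeneracy line. We ask how much of this neighbourhood is needed.

For the deterministic equation without lower order terms, Beauchard, Cannarsa and Guglielmi \cite{BCG} showed that a vertical strip away from $\{x=0\}$ gives null controllability in every time if $\gamma<1$, only in large time if $\gamma=1$, and never if $\gamma>1$. Minimal times were computed in \cite{BMM,BDE}, and the singular potential was treated in \cite{CG,V1,V2}. The closest work on thin control sets is that of Huang, Wang and Yu \cite{HWY}. It concerns the deterministic equation in the whole space, with $\sigma=0$ and $\alpha=0$. For $\gamma>1$, $x\in\R$ and a control set $E\times\R^m$ with $E$ thick, put $D(r)=\log(2r/|E\cap(-r,r)|)$. They prove that $D(r)=o(r^{-2})$ as $r\to0$ is sufficient for null controllability in every time, and that $D(r)=O(r^{-2(\gamma+1)/(\gamma-1)})$ is necessary. Density conditions of a similar kind were used by Alphonse and Koenig \cite{AK} for weakly dissipative equations. Apart from \cite{YWLW}, the positive results quoted here are obtained through a Fourier decomposition in $y$, whose modes are coupled by a potential depending on $y$.

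For stochastic parabolic equations, the formulation with two controls goes back to Tang and Zhang \cite{TZ}. L\"u and Wang \cite{LW} showed that it can be reduced to a deterministic problem for each sample. One control is enough for the heat equation if $\beta$ is independent of the space variables \cite{Lu}, but not for general $\beta$ \cite{HL}.

Below, $L^2_{\mathcal F}(0,T;X)$ and $L^\infty_{\mathcal F}(0,T;X)$ are the spaces of square integrable and of bounded progressively measurable processes with values in $X$. The norm and scalar product of $L^2(I)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We put
\[
\nu=\tfrac12+\sqrt{\tfrac14-\sigma},\qquad m(r)=|\omega\cap\{x<r\}|,\qquad h(r)=\log\frac1{m(r)}\in[0,\infty].
\]
Our condition on $\omega$ is
\begin{equation}\label{C}
\left\{\begin{array}{ll}
|\omega|>0&\text{if }0<\gamma<1,\\[1mm]
\displaystyle\int_0^1r\log\big(1+h(r)\big)\dd r<\infty&\text{if }\gamma=1,\\[3mm]
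\displaystyle\int_0^1r\,h(r)^{\frac{\gamma-1}{\gamma+1}}\dd r<\infty&\text{if }\gamma>1.
\end{array}\right.
\end{equation}

\begin{thm}\label{T1}
Let $\gamma>0$ and $\sigma\le\frac14$. Let $E\subset(0,1)$ be measurable and assume that $\omega=E\times(0,1)$ satisfies \eqref{C}. Then \eqref{sys} is null controllable in every time $T>0$, for all $\alpha,\beta\in L^\infty_{\mathcal F}(0,T;L^\infty(I))$. If $|\alpha|,|\beta|\le M$, the controls can be chosen so that
\[
\E\int_0^T\big(\|\one_\omega g\|^2+\|G\|^2\big)\dd t\le\mathcal C\,\E\|u_0\|^2,\qquad\mathcal C=\mathcal C(\gamma,\sigma,E,T,M).
\]
Moreover:
\begin{enumerate}
\item[(a)] if $E=(0,a)$ and $T\le1$, one can take $\mathcal C=a^{-C}e^{C/T}$ with $C=C(\gamma,\sigma,M)$;
\item[(b)] if $\alpha$ is deterministic and $\beta$ is independent of $(x,y)$, one can take $G=0$.
\end{enumerate}
\end{thm}

The converse does not require $\omega$ to be a product.

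\begin{thm}\label{T2}
Let $\gamma\ge1$ and $\sigma\le\frac14$, and let $\omega\subset I$ be a measurable set violating \eqref{C}. If $\sigma\le-\frac34$, assume also that $x^{1-\nu}\in L^p(\omega)$ for some $p>2$. Then for every $\varepsilon>0$ there is a deterministic real function $\alpha\in L^\infty(I\times(0,\infty))$ with $|\alpha|\le\varepsilon$ such that, for every $T>0$ and every $\beta\in L^\infty_{\mathcal F}(0,T;L^\infty(I))$, system \eqref{sys} is not null controllable in time $T$.
\end{thm}

When $|\omega|=0$ and $\alpha=0$, the mean $\E u$ solves the free equation and cannot be steered to zero. Together with the two theorems, this gives a characterization.

\begin{cor}
Let $\gamma>0$, $-\frac34<\sigma\le\frac14$ and $\omega=E\times(0,1)$ with $E$ measurable. Then \eqref{sys} is null controllable for all bounded adapted $\alpha,\beta$, in some time or equivalently in every time, if and only if \eqref{C} holds.
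\end{cor}

{\noindent\bf Remark 1.1.} For $E=(0,a)$ we have $h(r)=\log(1/r)$ near $0$. So Theorem \ref{T1} contains \cite[Theorem 1.1]{YWLW} and adds the critical value $\sigma=\frac14$ and all $\sigma<0$. The set $E$ may be much thinner, and it may have empty interior. For $\gamma>1$ and $h(r)\asymp r^{-b}$, condition \eqref{C} reads $b<2(\gamma+1)/(\gamma-1)$. In our setting we thus reach the exponent of the necessary condition in \cite{HWY}, where the sufficient condition has exponent $2$.

\vspace{2mm}
{\noindent\bf Remark 1.2.} Let $E=\bigcup_{k\ge1}(2^{-k},2^{-k}+\epsilon_k)$ with $\epsilon_1\le\frac14$ and $0<\epsilon_{k+1}\le\epsilon_k/2$. Then \eqref{C} becomes
\[
\sum_k4^{-k}\log\log\frac1{\epsilon_k}<\infty\quad(\gamma=1),\qquad
\sum_k4^{-k}\Big(\log\frac1{\epsilon_k}\Big)^{\frac{\gamma-1}{\gamma+1}}<\infty\quad(\gamma>1).
\]
For $\gamma=1$ and $\sigma<\frac14$, the deterministic equation with $\alpha=0$ is null controllable from $(a,b)\times(0,1)$ in any time larger than $a^2/(4\nu+2)$, by \cite[Theorem 1.3]{V1}. Hence it is null controllable in every time from each of these sets. The $\log\log$ condition is therefore caused by the lower order terms.

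\vspace{2mm}
{\noindent\bf Remark 1.3.} We do not claim that \eqref{C} is sufficient for sets that are not cylindrical. We also do not know whether the additional hypothesis for $\sigma\le-\frac34$ in Theorem \ref{T2} can be dropped.
\vspace{2mm}

Section 2 contains the functional setting. In Section 3 we combine two Carleman estimates, one on each side of a thin piece of $E$, into an inequality whose constant is polynomial in the inverse of the measure of that piece. Section 4 iterates this inequality in time, in the manner of Lebeau and Robbiano \cite{LR} and Miller \cite{Mi}, and proves Theorem \ref{T1}. Section 5 proves Theorem \ref{T2}. There a small potential passes a solution from one frequency to the next, an idea that goes back to Meshkov \cite{Me}.

\section{Well-posedness and preliminaries}

Since $\sigma=\nu(1-\nu)$, an integration by parts gives, for $v\in C_0^\infty(I)$,
\[
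\fa(v):=\int_I\Big(v_x^2-\frac{\sigma}{x^2}v^2+x^{2\gamma}v_y^2\Big)=\int_I\Big(\big(v_x-\tfrac\nu xv\big)^2+x^{2\gamma}v_y^2\Big).
\]
Let $\cV\subset L^2(I)$ be the domain of the closure of this form. Let $A:\cV\to\cV'$ be the associated operator, that is, the Friedrichs realization of $-\partial_x^2-x^{2\gamma}\partial_y^2-\sigma/x^2$. For $0\le\sigma<\frac14$, $\cV$ is the energy space of \cite{YWLW}. On $\{x>\delta\}$ the elements of $\cV$ are in $H^1$, and
\begin{equation}\label{vx}
|v_x|\le\big|v_x-\tfrac\nu xv\big|+\nu\delta^{-1}|v|.
\end{equation}

\begin{lem}\label{Lloc}
Let $v\in\cV$ and let $\zeta=\zeta(x)$ be Lipschitz on $[0,1]$. Then $\zeta v\in\cV$ and
\[
\fa(v,\zeta^2v)=\fa(\zeta v)-\|\zeta'v\|^2 .
\]
If $\zeta$ vanishes outside an interval of length $d$, then $\|\zeta v\|^2\le\frac12d^2\fa(\zeta v)$.
\end{lem}

\begin{proof}
By density we may take $v\in C_0^\infty(I)$. With $D=\partial_x-\nu/x$ we have $D(\zeta v)=\zeta Dv+\zeta'v$, which gives the identity. Let $b\le1$ be the right endpoint of the interval, and let $f=\zeta v$. Then $f(x,y)=-\int_x^b(x/s)^\nu Df(s,y)\dd s$. Hence $|f(x,y)|^2\le(b-x)\int_0^1|Df(s,y)|^2\dd s$, and we integrate in $x$ and $y$.
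\end{proof}

In particular $\|v\|^2\le\frac12\fa(v)$, so $\fa^{1/2}$ is a norm on $\cV$. The variational theory in the triple $\cV\subset L^2(I)\subset\cV'$ gives a unique solution of \eqref{sys} in
\[
\mathcal G_T=L^2_{\mathcal F}(\Omega;C([0,T];L^2(I)))\cap L^2_{\mathcal F}(0,T;\cV),
\]
with the usual energy estimate. Likewise, for $v_T\in L^2(\Omega,\mathcal F_T;L^2(I))$ the backward equation
\begin{equation}\label{adj}
\dd v=(Av-\alpha v)\dd t+V\dd B(t),\qquad v(T)=v_T,
\end{equation}
has a unique solution $(v,V)\in\mathcal G_T\times L^2_{\mathcal F}(0,T;L^2(I))$; see \cite{HP,LZ}.

We shall use \eqref{C} in a dyadic form. Assume $|\omega|>0$. For $K\ge K_*:=\max(1,h(1))$ and $\kappa>0$, put
\[
\rho(K)=\min\{r:m(r)\ge e^{-K}\},\qquad
\mathcal S_\kappa(K)=\sum_{j\ge0}\rho(2^jK)^2(2^jK)^{\frac{\kappa-1}{\kappa+1}} .
\]
The function $\rho$ is nonincreasing, $\rho\le1$, and $m(\rho(K))=e^{-K}$.

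\begin{lem}\label{Ldy}
If $\kappa<1$, then $\mathcal S_\kappa(K)\to0$ as $K\to\infty$. If $\gamma\ge1$ and \eqref{C} holds, then $\mathcal S_\gamma(K)\to0$. If $\gamma\ge1$ and \eqref{C} fails, then $\mathcal S_\gamma(K)=\infty$ for all $K\ge K_*$.
\end{lem}

\begin{proof}
The first claim follows from $\rho\le1$. Since $r<\rho(K)$ is equivalent to $h(r)>K$, Fubini's theorem gives
\[
\int_{K_*}^\infty\rho(k)^2k^{-\frac2{1+\gamma}}\dd k=\int_0^12r\int_{K_*}^{\max(K_*,h(r))}k^{-\frac2{1+\gamma}}\dd k\,\dd r .
\]
For $\gamma\ge1$ this is finite exactly when \eqref{C} holds. By monotonicity, $\mathcal S_\gamma(K)$ is at least a constant times the integral of $\rho(k)^2k^{-2/(1+\gamma)}$ over $(K,\infty)$. For $K\ge2K_*$ it is at most a constant times the integral over $(K/2,\infty)$.
\end{proof}

\section{Carleman estimates}

This section is deterministic. We set
\[
\kappa=\max(\gamma,\tfrac34),\qquad Q=I\times\R .
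\]
The norm of $L^2(Q)$ is $\|\cdot\|_Q$, and that of $L^2(Q\cap\{a<x<b\})$ is $\|\cdot\|_{(a,b)}$. Constants $C$ depend only on $\gamma$ and $\sigma$. Let $\theta\in C^2(\R)$ be a function of $t$. Bounds on $\theta$ are needed only on the time support of the function being estimated. We consider solutions $w\in L^2(\R;\cV)\cap H^1(\R;\cV')$, compactly supported in $t$, of
\begin{equation}\label{eqw}
w_t+Aw=(\theta'+q)w+F,\qquad|q(x,y,t)|\le M,\quad F\in L^2(Q).
\end{equation}

\begin{thm}\label{Tcore}
There are $c_0\in(0,1]$ and $C_0\ge1$, depending only on $\gamma$ and $\sigma$, and $K_0=K_0(\gamma,\sigma,M)\ge1$ with the following property. Let $K\ge K_0$, $0<r\le1$ and $\omega=E\times(0,1)$ with $|E\cap(0,r)|\ge e^{-K}$. Put
\begin{equation}\label{ell}
\ell=\max\big(rK^{-\frac1{1+\kappa}},K^{-1}\big),
\end{equation}
and assume $|\theta'|\le c_0\ell^{-2}$ and $|\theta''|\le K^{-1}\ell^{-4}$. Then every solution of \eqref{eqw} satisfies
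\[
\|w\|_Q\le e^{C_0K}\big(\|\one_\omega w\|_Q+\|F\|_Q\big).
\]
\end{thm}

\subsection{A weighted inequality and two weight functions}

Let $L=\partial_t-\partial_x^2-x^{2\gamma}\partial_y^2-\theta'$. We call $W\in L^2(\R;H_0^1(I))$ admissible if it has compact support in $t$, vanishes near $x=0$, and satisfies $LW\in L^2(Q)$.

\begin{lem}\label{Lid}
Let $W$ be admissible, let $\phi(x)$ and $b(x)$ be smooth on $(0,1]$, and put $p=\phi'$. Assume that $p(1)\le0$ or that $W$ vanishes near $x=1$. Assume also that $2p'+b\ge0$ and $b\ge2\gamma p/x$ on the support of $W$. Then
\[
\|e^\phi LW\|_Q^2\ge\int_Q\big(4p^2p'-2bp^2-2b\theta'+\theta''-p'''-b''-b^2\big)e^{2\phi}W^2 .
\]
\end{lem}

\begin{proof}
By Parseval's identity it suffices to treat the coefficient $W_n(x,t)$ of $\sin n\pi y$. On it, $-\partial_y^2$ acts as $\mu=n^2\pi^2$. Since $(\partial_t-\partial_x^2)W_n\in L^2$, we have $W_n\in H^1(\R;L^2)\cap L^2(\R;H^2\cap H_0^1)$, which justifies the computations below. With $z=e^\phi W_n$ we have $e^\phi(LW)_n=P_1+P_2$, where
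\[
P_1=z_t+2pz_x+p'z,\qquad P_2=-z_{xx}+(\mu x^{2\gamma}-p^2-\theta')z .
\]
Integrating by parts over $(0,1)\times\R$, we find
\begin{align*}
2\int P_1P_2&=\int4p'z_x^2+\Big(4p^2p'-4\gamma\frac px\mu x^{2\gamma}-p'''+\theta''\Big)z^2-2p(1)\int_\R z_x(1,t)^2\dd t,\\
2\int bzP_2&=\int2bz_x^2+\big(2b(\mu x^{2\gamma}-p^2-\theta')-b''\big)z^2 .
\end{align*}
Now use $(P_1+P_2)^2\ge2P_1P_2+2bzP_2-b^2z^2$. The boundary term, the terms in $z_x^2$ and the terms in $\mu$ give nonnegative contributions by assumption.
\end{proof}

The first weight is decreasing. It will be used to the right of the observation, and it absorbs any inverse-square potential.

\begin{lem}\label{Lright}
Let $N\ge2$, $K\ge1$, $|\theta''|\le K^3$ and $\phi=-N\log x+K(2-x)^2$. Every admissible $W$ satisfies
\[
N^3\|x^{-2}e^\phi W\|_Q^2+K^3\|e^\phi W\|_Q^2\le\|e^\phi LW\|_Q^2 .
\]
\end{lem}

\begin{proof}
Take $b=0$ in Lemma \ref{Lid}. Here $p\le-N/x-2K$, $p'=N/x^2+2K$ and $p'''=6N/x^4$. So
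\[
4p^2p'-p'''+\theta''\ge(4N^3-6N)x^{-4}+31K^3,
\]
and $4N^3-6N\ge N^3$.
\end{proof}

The second weight is increasing. For $\gamma\ge1$ it is a convex perturbation of a multiple of the Agmon distance to $\{x=0\}$. Weights built on this distance appear in \cite{BDE}.

\begin{lem}\label{Lleft}
There is $R_0=R_0(\gamma)\ge2$ with the following property. Let $0<\ell\le1$, $|\theta'|\le\ell^{-2}$, $|\theta''|\le\ell^{-4}$, and
\[
\phi=\frac{2X^{1+\kappa}}{1+\kappa}-\frac{X^\kappa}\kappa,\qquad X=\frac x\ell .
\]
If $W$ is admissible and vanishes for $x<R_0\ell$ and near $x=1$, then $\|e^\phi W\|_Q\le\ell^2\|e^\phi LW\|_Q$.
\end{lem}

\begin{proof}
For $X\ge2$ we have
\[
p=\ell^{-1}(2X^\kappa-X^{\kappa-1})\ge\ell^{-1}X^\kappa,\qquad p'-\kappa p/x=\ell^{-2}X^{\kappa-2}.
\]
Take $b=2\gamma p/x$ in Lemma \ref{Lid}. Since $\gamma\le\kappa$,
\[
4p^2p'-2bp^2=4p^2(p'-\gamma p/x)\ge4\ell^{-4}X^{3\kappa-2}.
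\]
The other terms are bounded in absolute value by $C\ell^{-4}(1+X^{\kappa-1}+X^{2\kappa-2})$, with $C$ depending only on $\gamma$. As $3\kappa-2>\max(0,\kappa-1,2\kappa-2)$, the sum is at least $\ell^{-4}$ for large $X$.
\end{proof}

\subsection{Observation from a thin set}

On short intervals in $x$ we have a Caccioppoli inequality in which only $\zeta'$ meets the solution on the right-hand side.

\begin{lem}\label{Lcac}
Let $w$ solve \eqref{eqw}, and let $d^2(|\theta'|+M)\le1$. If $\zeta(x)$ is Lipschitz, $0\le\zeta\le1$, and $\zeta$ vanishes outside an interval of length $d$, then
\[
2d^{-2}\|\zeta w\|_Q^2\le\int_\R\fa(\zeta w)\dd t\le4\|\zeta'w\|_Q^2+2d^2\|F\|_Q^2 .
\]
\end{lem}

\begin{proof}
Denote the integral by $\mathcal I$. The first inequality is in Lemma \ref{Lloc}. Test \eqref{eqw} with $\zeta^2w$. The term with $w_t$ integrates to zero, and Lemma \ref{Lloc} gives
\[
\mathcal I\le\|\zeta'w\|_Q^2+\tfrac12\mathcal I+\tfrac d{\sqrt2}\|F\|_Q\,\mathcal I^{1/2}
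\le\|\zeta'w\|_Q^2+\tfrac34\mathcal I+\tfrac12d^2\|F\|_Q^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tcore}]
Let $R\ge R_0$ be a constant depending only on $\gamma$ and $\sigma$, to be fixed in Step 4. Put $\delta=R\ell$ and $c_0=1/(32R^2)$. Since $\ell\le K^{-1/(1+\kappa)}$, we can take $K_0$ so large that $4\delta<1$ and $32\delta^2M\le1$. Then Lemma \ref{Lcac} applies with $d=4\delta$. Write $\cD=\|\one_\omega w\|_Q+\|F\|_Q$.

\emph{Step 1. From $E$ to an interval.} Divide $(0,r)$ into $\lceil K\rceil$ equal intervals. Their length is at most $1/K\le\ell$. One of them, $J$, satisfies
\[
m_0:=|E\cap J|\ge e^{-K}/(2K)\ge e^{-2K}.
\]
Let $\psi(x)=|E\cap J\cap(0,x)|/m_0$ and $\zeta=\min(3\psi,1,3-3\psi)$. Choose $b_1<b_2$ with $\psi(b_1)=\frac13$ and $\psi(b_2)=\frac23$. Then
\[
b_1\ge m_0/3,\qquad b_2-b_1\ge m_0/3,\qquad b_2<r .
\]
The function $\zeta$ equals $1$ on $[b_1,b_2]$, vanishes outside $J$, and satisfies $|\zeta'|\le3m_0^{-1}\one_E$ a.e. Lemma \ref{Lcac} and \eqref{vx} give
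\begin{equation}\label{s1}
\|w\|_{(b_1,b_2)}+\|w_x\|_{(b_1,b_2)}\le e^{CK}\cD .
\end{equation}

\emph{Step 2. The region $x>b_1$.} For a smooth function $\chi(x)$ vanishing near $0$, the product $\chi w$ is admissible and
\begin{equation}\label{comm}
L(\chi w)=(\sigma x^{-2}+q)\chi w+\chi F-2\chi'w_x-\chi''w .
\end{equation}
Take a smooth $\chi_1$ with values in $[0,1]$, equal to $0$ for $x\le b_1$ and to $1$ for $x\ge b_2$, with $|\chi_1'|+|\chi_1''|\le e^{CK}$. As $|\theta''|\le K^{-1}\ell^{-4}\le K^3$, Lemma \ref{Lright} applies to $\chi_1w$. Fix $N\ge2$ with $N^{3/2}\ge4|\sigma|$, and require $K_0^{3/2}\ge4M$. Then the first term on the right of \eqref{comm} is absorbed. On $[b_1,1]$ we have $1\le e^\phi\le b_1^{-N}e^{4K}\le e^{CK}$. With \eqref{s1} we obtain
\begin{equation}\label{s2}
\|w\|_{(b_1,1)}\le e^{CK}\cD .
\end{equation}

\emph{Step 3. The region next to the singularity.} Apply Lemma \ref{Lcac} with $\zeta=1$ on $[0,3\delta]$, $\zeta=0$ on $[4\delta,1]$, and $\zeta$ affine in between. Using \eqref{vx}, we get
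\begin{equation}\label{s3}
\|w\|_{(0,3\delta)}+\delta\|w_x\|_{(\delta,2\delta)}\le C_1\big(\|w\|_{(3\delta,4\delta)}+\|F\|_Q\big),
\end{equation}
where $C_1$ depends only on $\sigma$. If $b_1\le3\delta$, the theorem follows from \eqref{s2} and \eqref{s3}.

\emph{Step 4. The remaining region.} Assume $b_1>3\delta$. Let $\chi_0$ be smooth with values in $[0,1]$, equal to $0$ for $x\le\delta$ and to $1$ for $x\ge2\delta$, with $\delta|\chi_0'|+\delta^2|\chi_0''|$ bounded by an absolute constant. We apply Lemma \ref{Lleft} to $W=\chi_0(1-\chi_1)w$. On $[\delta,r]$ the weight of that lemma is increasing and
\[
0\le\phi\le2(r/\ell)^{1+\kappa}\le2K .
\]
Also $\ell^2|\sigma x^{-2}+q|\le(|\sigma|+1)R^{-2}\le\frac12$ there, if $R$ is large. By \eqref{comm}, \eqref{s1} and then \eqref{s3},
\begin{align*}
\tfrac12\|e^\phi W\|_Q&\le e^{CK}\cD+CR^{-2}e^{\phi(2\delta)}\big(\|w\|_{(\delta,2\delta)}+\delta\|w_x\|_{(\delta,2\delta)}\big)\\
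&\le e^{CK}\cD+C_2R^{-2}e^{\phi(2\delta)}\|w\|_{(3\delta,4\delta)},
\end{align*}
with $C_2$ independent of $R$. Since $W=w$ for $2\delta<x<b_1$,
\[
e^{\phi(2\delta)}\|w\|_{(3\delta,4\delta)}\le\|e^\phi W\|_Q+e^{2K}\|w\|_{(b_1,1)} .
\]
Fix $R$ so that also $R^2\ge4C_2$. Then \eqref{s2} gives $\|w\|_{(3\delta,b_1)}\le\|e^\phi W\|_Q\le e^{CK}\cD$. Combining this with \eqref{s2} and \eqref{s3} finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{T1}}

We first prove an observability inequality that is uniform with respect to the potential.

\begin{lem}\label{Lobs}
Let $\omega=E\times(0,1)$ with $|E|>0$, and let $T\le1$. There are $C_3,C_4$ depending only on $\gamma,\sigma$, and $K_1=K_1(\gamma,\sigma,M)$, such that the following holds. If
\begin{equation}\label{KT}
K\ge\max(K_1,K_*)\quad\text{and}\quad C_4\big(\mathcal S_\kappa(K)+2/K\big)\le T,
\end{equation}
then every solution of $v_t+Av=qv$ on $(0,T)$, with $v(0)\in L^2(I)$ and $|q|\le M$, satisfies
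\begin{equation}\label{obs}
\|v(T)\|^2\le e^{C_3K}\int_0^T\|\one_\omega v\|^2\dd t .
\end{equation}
\end{lem}

\begin{proof}
Put $C_3=2C_0+3$, $\Lambda=4C_3$ and $C_4=4\Lambda/c_0$. For $K\ge\max(K_0,K_*)$, define $\ell$ by \eqref{ell} with $r=\rho(K)$, and let
\[
\tau=\tau(K)=\frac{2\Lambda}{c_0}K\ell^2=\frac{C_4}2\max\Big(\rho(K)^2K^{\frac{\kappa-1}{\kappa+1}},\frac1K\Big)\ge\frac1K .
\]
Suppose $[s-\tau,s+\tau]\subset[0,T]$, and let $\theta(t)=-\Lambda K(t-s)^2/\tau^2$. On this interval $|\theta'|\le c_0\ell^{-2}$ and $|\theta''|\le K^{-1}\ell^{-4}$.

Take $\chi\in C_0^\infty(s-\tau,s+\tau)$ with $0\le\chi\le1$, $\chi=1$ for $|t-s|\le\tau/2$, and $|\chi'|\le3/\tau$. Then $w=\chi e^\theta v$ solves \eqref{eqw} with $F=\chi'e^\theta v$. We have $\|v(t')\|\le e^M\|v(t)\|$ for $t\le t'$, and $\chi e^\theta\ge e^{-K}$ for $|t-s|\le\tau/\sqrt\Lambda$. Therefore
\[
\|w\|_Q^2\ge\frac{2\tau}{\sqrt\Lambda}e^{-2K-2M}\|v(s+\tau)\|^2,\qquad
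\|F\|_Q^2\le\frac9\tau e^{2M-\Lambda K/2}\|v(s-\tau)\|^2 .
\]
Insert these bounds in Theorem \ref{Tcore}. If $K\ge K_1$ with $K_1$ large, the constants and the powers of $\tau^{-1}\le K$ are absorbed by a factor $e^K$. This gives
\begin{equation}\label{step}
e^{-C_3K}\|v(s+\tau)\|^2-e^{-2C_3K}\|v(s-\tau)\|^2\le\int_{s-\tau}^{s+\tau}\|\one_\omega v\|^2\dd t .
\end{equation}

Now let $t_0=T$ and $t_{j+1}=t_j-2\tau(2^jK)$. By \eqref{KT}, all $t_j$ lie in $[0,T]$. Apply \eqref{step} on $[t_{j+1},t_j]$ with $2^jK$ in place of $K$, and sum over $j\ge0$. The left-hand sides telescope and $\|v(t_j)\|$ is bounded, so \eqref{obs} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We may assume $T\le1$, since the controls can be switched off once the state is zero. By Lemma \ref{Ldy} and \eqref{C}, some $K$ satisfies \eqref{KT}. Put $\mathcal C_0=e^{C_3K}$. In this proof $C$ depends only on $\gamma$, $\sigma$ and $M$.

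We pass to the stochastic equation sample by sample. This reduction is due to L\"u and Wang \cite{LW}, who work with controlled trajectories; we give a short dual version. Let $(v,V)$ solve \eqref{adj}, and let $w$ solve
\[
\dd w+Aw\,\dd t=V\dd B(t),\qquad w(0)=0.
\]
It\^o's formula gives $2\E\int_0^T\fa(w)\dd t\le\E\int_0^T\|V\|^2\dd t$. For almost every sample, $z=v-w$ satisfies
\[
z_t=(A-\alpha)z+(2A-\alpha)w\quad\text{in }L^2(0,T;\cV').
\]
Fix such a sample, and let $\tilde z$ solve $\tilde z_t=(A-\alpha)\tilde z$ with $\tilde z(T)=z(T)$. The energy estimate gives $\sup_t\|z-\tilde z\|^2\le C\int_0^T\fa(w)\dd t$. Applying \eqref{obs} to $\tilde z(T-t)$ and using $v(0)=z(0)$, we obtain
\[
\|v(0)\|^2\le C\mathcal C_0\int_0^T\big(\|\one_\omega v\|^2+\fa(w)\big)\dd t .
\]
Taking expectations,
\begin{equation}\label{sobs}
\E\|v(0)\|^2\le C\mathcal C_0\,\E\int_0^T\big(\|\one_\omega v\|^2+\|V\|^2\big)\dd t .
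\end{equation}

By \eqref{sobs}, the map $(\one_\omega v,V)\mapsto-\E\langle u_0,v(0)\rangle$ is a well defined bounded linear functional on a subspace of $L^2_{\mathcal F}(0,T;L^2(\omega))\times L^2_{\mathcal F}(0,T;L^2(I))$. It is represented by a pair $(g,Z)$ whose squared norm is at most $C\mathcal C_0\E\|u_0\|^2$. Let $u$ solve
\[
\dd u+Au\,\dd t=(\alpha u+\one_\omega g)\dd t+Z\dd B(t),\qquad u(0)=u_0 .
\]
It\^o's formula yields, for every $v_T$,
\[
\E\langle u(T),v_T\rangle=\E\langle u_0,v(0)\rangle+\E\int_0^T\big(\langle\one_\omega g,v\rangle+\langle Z,V\rangle\big)\dd t=0 .
\]
Hence $u(T)=0$. With $G=Z-\beta u$, the process $u$ solves \eqref{sys}, and the energy estimate gives the cost $\mathcal C=C\mathcal C_0$.

If $E=(0,a)$, then $\rho(K)=e^{-K}$ and $\mathcal S_\kappa(K)\le C/K$. So \eqref{KT} holds with $K=\log(1/a)+C/T$, which proves (a).

In case (b), \eqref{obs} and deterministic duality give a bounded linear map $u_0\mapsto\tilde g$ such that the solution of $\tilde u_t+A\tilde u=\alpha\tilde u+\one_\omega\tilde g$, $\tilde u(0)=u_0$, vanishes at time $T$. Let
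\[
\mathcal E(t)=\exp\Big(\int_0^t\beta\,\dd B-\frac12\int_0^t\beta^2\dd s\Big).
\]
Then $u=\mathcal E\tilde u$ solves \eqref{sys} with $g=\mathcal E\tilde g$ and $G=0$. The cost bound follows from $\E(\mathcal E(t)^2\,|\,\mathcal F_0)\le e^{M^2T}$.
\end{proof}

\section{Proof of Theorem \ref{T2}}

We construct solutions that are almost invisible from $\omega$. They are sums of pieces with different frequencies in $y$. Each piece is dominant during one time interval, and it is created beforehand by a source that is small compared with the pieces of higher frequency. The divergence in Lemma \ref{Ldy} allows these intervals to cover any given time.

\subsection{The model piece}

Let $\mathrm K_a$ and $\mathrm I_a$ be the modified Bessel functions, and put
\[
U(X)=\sqrt X\;\mathrm K_{\frac{2\nu-1}{2+2\gamma}}\Big(\frac{\pi X^{1+\gamma}}{1+\gamma}\Big)>0 .
\]
Bessel's equation gives $-U''-\sigma X^{-2}U+\pi^2X^{2\gamma}U=0$. By the standard asymptotics \cite[Chapter 10]{NIST}, as $X\to0$ we have $U\asymp X^{1-\nu}$ if $\nu>\frac12$, and $U\asymp\sqrt X\log(1/X)$ if $\nu=\frac12$. Moreover, with $\nu_+=\max(\nu-1,0)$,
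\begin{equation}\label{U}
U(X)\le C(1+X^{-\nu_+})\exp\Big(-\frac{X^{1+\gamma}}{1+\gamma}\Big),\qquad X>0 .
\end{equation}

In the next lemma, $A$ denotes the Friedrichs operator of Section 2 on a rectangle $\mathcal R=(0,X_0)\times(0,1)$ with $X_0\ge4$, in the variables $(X,Y)$.

\begin{lem}\label{Lcell}
Let $\lambda:(-2,-1)\to(0,1]$ be a step function. Let $S(t)\subset(\lambda(t),2\lambda(t))\times(0,1)$ be a jointly measurable family of sets. Assume that the vertical section of $S(t)$ over each $X\in(\lambda(t),2\lambda(t))$ has measure at least $\frac13$. Put
\[
f=\lambda(t)^{-1-\nu}\one_{S(t)}\sin\pi Y\quad\text{for }-2<t<-1,\qquad f=0\quad\text{otherwise}.
\]
Let $\Phi$ solve $\Phi_t+A\Phi=f$ with $\Phi=0$ for $t\le-2$. There are $c_5,C_5>0$, depending only on $\gamma$ and $\sigma$, such that
\begin{align}
&0\le\Phi\le C_5U(X)&&\text{on }\mathcal R\times\R,\label{up}\\
&\Phi\ge c_5e^{-C_5t}&&\text{on }[1,2]\times[\tfrac16,\tfrac56]\times[0,\infty).\label{low}
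\end{align}
\end{lem}

\begin{proof}
Let $\Phi^\epsilon$ solve the same equation on $(\epsilon,X_0)\times(0,1)$ with Dirichlet conditions. As $\epsilon\downarrow0$, the form domains of these problems increase and their union is a core for the form on $\mathcal R$. So $\Phi^\epsilon(t)\to\Phi(t)$ in $L^2$, and it suffices to prove \eqref{up} for $\Phi^\epsilon$. These problems are uniformly parabolic with bounded coefficients, so the maximum principle applies. In particular $\Phi^\epsilon\ge0$.

The heat kernel of $-\partial_X^2-\sigma X^{-2}$ on $(0,\infty)$ is the Bessel kernel
\[
\mathsf p_s(X,X')=\frac{\sqrt{XX'}}{2s}e^{-\frac{X^2+X'^2}{4s}}\,\mathrm I_{\nu-\frac12}\Big(\frac{XX'}{2s}\Big)
\le\frac C{\sqrt s}\min\Big(1,\frac{XX'}s\Big)^\nu e^{-\frac{(X-X')^2}{4s}} .
\]
Considering $X'\ge X/2$ and $X'<X/2$ separately, we get
\[
(X')^{-\nu}\mathsf p_s(X,X')\le Cs^{-1/2}\min\big(X^{-\nu},(X/s)^\nu\big).
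\]
For $-2\le t\le-1$ let
\[
\Psi(X,t)=\int_{-2}^t\lambda(s)^{-1-\nu}\int_{\lambda(s)}^{2\lambda(s)}\mathsf p_{t-s}(X,X')\,\dd X'\dd s .
\]
Then $\Psi\sin\pi Y$ is a nonnegative supersolution of the problem solved by $\Phi^\epsilon$. For $X\le2$,
\[
\Psi\le C\int_0^1s^{-1/2}\min\big(X^{-\nu},(X/s)^\nu\big)\dd s\le CU(X).
\]
Hence $\Phi^\epsilon\le CU\sin\pi Y$ for $X\le2$ and $t\le-1$. The function $U\sin\pi Y$ is a stationary solution, and $f$ vanishes for $X>2$ and for $t>-1$. The maximum principle extends the bound first to $X>2$, $t\le-1$, and then to $t>-1$. This proves \eqref{up}.

For the lower bound, put $\xi=(9-X^2)_+$ and $\vartheta=X^\nu\xi^2\sin\pi Y$. This function belongs to the form domain, as one sees by cutting off near $X=0$ (logarithmically if $\nu=\frac12$). We have $A\vartheta=0$ for $X>3$, and for $X<3$
\[
A\vartheta=X^\nu\big(-72+(12+8\nu)\xi+\pi^2X^{2\gamma}\xi^2\big)\sin\pi Y\le C\vartheta .
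\]
The assumption on the sections gives $\int_{\mathcal R}f\vartheta\ge c>0$ for $-2<t<-1$. Since $\Phi\ge0$,
\[
\frac{\dd}{\dd t}\int_{\mathcal R}\Phi\vartheta\ge-C\int_{\mathcal R}\Phi\vartheta+\int_{\mathcal R}f\vartheta,
\]
and so $\int_{\mathcal R}\Phi(-\frac12)\vartheta\ge c'>0$.

By \eqref{up}, $\Phi\vartheta\le C_5U\vartheta$, and $U\vartheta$ is bounded. Hence there are $c''>0$ and a compact rectangle $\mathcal R_0\subset(0,3)\times(0,1)$, both depending only on $\gamma$ and $\sigma$, with $\sup_{\mathcal R_0}\Phi(-\frac12)\ge c''$. We may assume that $\mathcal R_0$ contains $[1,2]\times[\frac16,\frac56]$.

For $t>-1$, $\Phi$ is a nonnegative solution, near $\mathcal R_0$, of a fixed homogeneous uniformly parabolic equation with smooth time-independent coefficients. The parabolic Harnack inequality \cite{Li} gives
\[
\sup_{\mathcal R_0}\Phi(t)\le C\inf_{\mathcal R_0}\Phi(t')\qquad\text{for }t\ge-\tfrac12,\quad\tfrac12\le t'-t\le1 .
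\]
Iterating it, and enlarging $C_5$, we obtain \eqref{low}.
\end{proof}

\subsection{A cascade of frequencies}

From now on the hypotheses of Theorem \ref{T2} are in force. Adding $\{x>\frac12\}$ to $\omega$ preserves them, so we may assume $|\omega|>0$. If $\sigma>-\frac34$, then $\nu_+<\frac12$. Thus in all cases $x^{-\nu_+}\in L^p(\omega)$ for some $p>2$.

\begin{lem}\label{Lcas}
Let $T>0$ and $\varepsilon,\delta\in(0,1)$, and put $\omega'=\omega\cup\{x>\delta\}$. There are $\delta'\in(0,\delta)$, a real potential $q$ with $|q|\le\varepsilon\one_{\{\delta'<x<\delta\}}$, and a solution of $v_t+Av=qv$ on $(0,T)$ with $v(0)\in L^2(I)$, such that
\[
\|v(T)\|\ge1,\qquad\|v\|_{L^2(\omega'\times(0,T))}\le\varepsilon .
\]
\end{lem}

\begin{proof}
\emph{Step 1. Choice of scales.} By Lemma \ref{Ldy}, the sum of $\rho(K)^2K^{(\gamma-1)/(\gamma+1)}$ over the large powers $K$ of $2$ diverges. The terms with $\rho(K)<1/K$ have a finite sum, and we discard them. Let $K_1<K_2<\cdots$ be the remaining powers of $2$ above a threshold, which will be taken large. The constants below do not depend on this threshold.

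Let $n_j$ be the least power of $2$ with $n_j\ge K_j\rho(K_j)^{-1-\gamma}$, and let $\ell_j=n_j^{-1/(1+\gamma)}$. Then
\begin{equation}\label{sc}
2n_j\mid n_{j+1},\qquad\tfrac12K_j^{-2}\le\ell_j\le K_j^{-\frac1{1+\gamma}},\qquad\sum_jK_j\ell_j^2=\infty .
\end{equation}
We take $K_1$ so large that $4\ell_1\le\delta$.

Put $U_j(x)=U(x/\ell_j)$. By \eqref{U},
\[
U_j(x)\le Cx^{-\nu_+}\exp\Big(-\frac{n_jx^{1+\gamma}}{1+\gamma}\Big),\qquad0<x<1 .
\]
The set $\omega\cap\{x<\rho(K_j)\}$ has measure $e^{-K_j}$, and on it we use H\"older's inequality. On the rest of $\omega'$ we have $n_jx^{1+\gamma}\ge\delta^{1+\gamma}K_j$. So there is $\eta=\eta(\gamma,p,\delta)>0$ such that
\begin{equation}\label{Uj}
\|U_j\|_{L^2(\omega')}\le Ce^{-2\eta K_j}.
\end{equation}

Define $t_0=T$ and
\[
t_j=t_{j-1}-\frac{\eta K_j\ell_j^2}{4C_5}.
\]
By \eqref{sc} there is a first index $N$ with $t_N<0$. Put $J_j=(t_j,t_{j-1}]$ for $j<N$, and $J_N=(-\infty,t_{N-1}]$. For $t\in J_j$ let $\ell(t)=\ell_j$.

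\emph{Step 2. The pieces.} We proceed in the order $j=N,N-1,\dots,1$. For $t\in J_j$ let
\[
D(t)=\Big\{(x,y)\in I:\ \ell_j<x<2\ell_j,\ \ |\sin n_j\pi y|\ge\tfrac12,\ \ \sin(n_j\pi y)\sum_{j<k\le N}v_k(x,y,t)\ge0\Big\}.
\]
For $t_j-2\ell_j^2<t<t_j-\ell_j^2$ let
\[
f_j=e^{\eta K_j}\ell_j^{-2}\Big(\frac{\ell(t)}{\ell_j}\Big)^{-1-\nu}\one_{D(t)}\sin n_j\pi y,
\]
and let $f_j=0$ at other times. Let $v_j$ solve $\partial_tv_j+Av_j=f_j$, with $v_j=0$ for $t\le t_j-2\ell_j^2$. The source $f_j$ uses $D(t)$ only for $t\in\bigcup_{k\ge j}J_k$, where it has already been defined. It is bounded, so $v_j$ is continuous for $x>0$.

Call a function $n$-odd if its sine series in $y$ contains only multiples of the frequency $n$. Equivalently, its odd $2$-periodic extension is odd about every line $y=i/n$, $i\in\mathbb Z$. The semigroup preserves this property. On $n$-odd functions it coincides with the Dirichlet semigroup of the cell $(0,1)\times(0,1/n)$.

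We check by downward induction that $v_j$ is $n_j$-odd. By the induction hypothesis and \eqref{sc}, $\sum_{k>j}v_k$ is $2n_j$-odd. Its product with $\sin n_j\pi y$ is therefore even about the lines $y=i/n_j$ and odd about the lines $y=(i+\frac12)/n_j$. This has two consequences for $t\in J_j$. First, $D(t)$ is symmetric about the lines $y=i/n_j$. Second, for $\ell_j<x<2\ell_j$, it contains at least half of $\{|\sin n_j\pi y|\ge\frac12\}$ in each interval $(i/n_j,(i+1)/n_j)$, hence at least a third of that interval. The same statements hold with $k$ in place of $j$ for $t\in J_k$, $k>j$. Since $n_j\mid n_k$, the source $f_j$ is $n_j$-odd, and so is $v_j$.

The change of variables $(x,y,t)=(\ell_jX,\,Y/n_j,\,t_j+\ell_j^2s)$ turns $e^{-\eta K_j}v_j$, on the first cell, into a function $\Phi$ as in Lemma \ref{Lcell}, with $X_0=1/\ell_j$. For $t\in J_j\cap[0,T]$ we have $0\le s\le\eta K_j/(4C_5)$. Hence
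\begin{align}
&|v_j|\le C_5e^{\eta K_j}U_j&&\text{everywhere},\label{vup}\\
&v_j\,{\rm sgn}(\sin n_j\pi y)\ge c_5e^{3\eta K_j/4}&&\text{on }D(t),\ \ t\in J_j\cap[0,T].\label{vlow}
\end{align}

\emph{Step 3. The potential.} Let $v=\sum_{j\le N}v_j$ and $f=\sum_{j\le N}f_j$, so that $v_t+Av=f$. Fix $t\in J_j\cap[0,T]$. Then $f_i(t)=0$ for $i\ge j$, and $f(t)$ vanishes outside $D(t)$. For $i<j$ we have $K_i\le K_j/2$, and there are fewer than $K_j$ such indices. By \eqref{sc} and \eqref{vup}, on $D(t)$,
\[
\sum_{i<j}\big(|v_i|+|f_i|\big)\le CK_j\ell_j^{-3-\nu}e^{\eta K_j/2}\le CK_j^{7+2\nu}e^{\eta K_j/2}.
\]
On $D(t)$ the sum $\sum_{k>j}v_k$ is zero or has the sign of $v_j$. So \eqref{vlow} shows that, if $K_1$ is large,
\[
|v|\ge\tfrac12c_5e^{3\eta K_j/4}\quad\text{and}\quad|f|\le\varepsilon|v|\qquad\text{on }D(t).
\]
Put $q=f/v$ on $D(t)$ and $q=0$ elsewhere. Then $v_t+Av=qv$ on $(0,T)$, and $q$ has the required bound with $\delta'=\ell_N$.

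Finally, $|D(T)|\ge\ell_1/3\ge K_1^{-2}/6$, so $\|v(T)\|\ge1$ for large $K_1$. By \eqref{Uj} and \eqref{vup},
\[
\|v\|_{L^2(\omega'\times(0,T))}\le C\sqrt T\sum_je^{-\eta K_j}\le\varepsilon
\]
for large $K_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We may assume $\varepsilon<1$. Start from $\delta_1=\frac12$. For $k=1,2,\dots$, apply Lemma \ref{Lcas} with $T=k$, $\delta=\delta_k$ and a number $\varepsilon_k$ to obtain $\delta_{k+1}<\delta_k$, $q^{(k)}$ and $v^{(k)}$. We choose $\varepsilon_k$ so that
\[
\varepsilon_k\le\min(\varepsilon,1/k),\qquad\varepsilon_k\|v^{(i)}\|_{L^2(Q_i)}\le1/i\quad\text{for all }i<k .
\]
Define
\[
\alpha(t)=\sum_k\one_{\{t<k\}}\,q^{(k)}(k-t).
\]
The terms live in disjoint strips, so $|\alpha|\le\varepsilon$.

On $(0,k)$ the function $\varphi_k(t)=v^{(k)}(k-t)$ satisfies
\[
-\partial_t\varphi_k+A\varphi_k=\alpha\varphi_k+R_k,\qquad\|\varphi_k(0)\|\ge1,\qquad\|\one_\omega\varphi_k\|_{L^2(Q_k)}\le1/k .
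\]
Here $R_k$ vanishes for $\delta_{k+1}<x<\delta_k$ and equals $-\alpha\varphi_k$ elsewhere. On $\{x>\delta_k\}$ the $L^2$ norm of $\varphi_k$ is at most $1/k$. On $\{x<\delta_{k+1}\}$ we have $|\alpha|\le\sup_{i>k}\varepsilon_i$. Hence $\|R_k\|_{L^2(Q_k)}\le2/k$.

Suppose that \eqref{sys} is null controllable in some time $T$, for this $\alpha$ and some $\beta$. Take a deterministic $u_0\in L^2(I)$ and controls steering it to zero. Since $\alpha$ is deterministic, $\bar u=\E u$ and $\bar g=\E g$ satisfy
\[
\bar u_t+A\bar u=\alpha\bar u+\one_\omega\bar g,\qquad\bar u(0)=u_0,\qquad\bar u(T)=0 .
\]
Testing with $\varphi_k$ for $k\ge T$ gives
\[
|\langle u_0,\varphi_k(0)\rangle|=\Big|\int_0^T\big(\langle\one_\omega\bar g,\varphi_k\rangle-\langle\bar u,R_k\rangle\big)\dd t\Big|
\le\frac1k\big(\|\one_\omega\bar g\|_{L^2(Q_T)}+2\|\bar u\|_{L^2(Q_T)}\big).
\]
So $\langle u_0,k\varphi_k(0)\rangle$ is bounded in $k$ for every $u_0$. By the uniform boundedness principle, $k\|\varphi_k(0)\|$ is bounded. This contradicts $\|\varphi_k(0)\|\ge1$.
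\end{proof}

\end{document}
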